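# Hidden Convexity without Mixing: A Horizon-Free Online Input Design for Marginally Stable ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an unknown ARX system can be identified from one trajectory when the input is designed online. Existing optimality guarantees require asymptotic stability and apply after a burn-in that diverges as a pole approaches the unit circle. We give an algorithm, based on convex programs, for all systems with poles in the closed unit disc. In $KT$ steps it collects a fraction $1-\eta$ of the information that an oracle collects in $K$ experiments of length $T$. The oracle knows the system, may use feedback, and may reset the state. The required $K$ is polynomial in the dimension, in $1/\eta$ and in the logarithm of the inverse failure probability. It depends neither on the system parameters nor on $T$. Consequently, the sample complexity is within a system-independent factor of the local optimum, for every norm and every accuracy. Examples show that $K$ must grow quadratically in the number of inputs and that the guarantee is impossible for general explosive systems.

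**Keywords:** Input Design, Convex Optimization, Finite Sample Identification, Marginal Stability

## I. Introduction

Input design is most valuable for integrators and lightly damped modes, where the effect of a well-chosen input accumulates over a long time. Its theory is weakest for these systems. Chatzikiriakos, Song, Rank and Iannelli [1] combine online input design for autoregressive systems with exogenous inputs (ARX) with a semidefinite program and a finite sample bound. Like Wagenmaker and Jamieson [2], they plan with the steady-state response of an estimated model. They therefore assume asymptotic stability, and they point out that this assumption is hard to remove. We show that a convex design can do without it, and without any burn-in that depends on the system parameters.

*Classical input design:* For stable systems, the asymptotic information matrix is affine in the input spectrum, which makes the design problem convex [3]. This extends to closed-loop experiments [4]. Adaptive schemes for stable ARX systems attain the optimal covariance asymptotically [5]. On a finite horizon, Manchester [6] lifts the design problem for a given model to a semidefinite program and rounds its solution randomly.

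*Finite sample identification and active learning:* Passive identification does not require mixing [7], but the known optimality results for active identification do. The algorithm of [2] is asymptotically E-optimal up to a constant. In the examples worked out there, its burn-in grows like the second to fourth power of the inverse stability margin. Task-dependent criteria and a convex relaxation are treated in [8], again for stable systems. Ito and Proutiere [9] obtain sharp dimension dependence at high accuracy, for stable systems and conditionally centered inputs, using a state reset. For finite hypothesis classes, the upper bound of [10] remains valid without stability, but its gap to the lower bound then widens. We know of no earlier guarantee of optimality for active identification that is uniform over stable systems or covers poles on the unit circle.

### A. Contribution

Let $\mathrm{OPT}(T)$ be the best value of a design criterion $\Phi$ over all feedback experiments of length $T$ on the true system. Our algorithm produces one trajectory whose Gramian satisfies, with probability $1-\delta$,

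$$\Phi(V_{KT})\ge(1-\eta)\,K\,\mathrm{OPT}(T)\qquad\text{if}\qquad K\ge C\eta^{-3}n^4\log\frac{n}{\eta\delta},$$

where $n$ is the number of regressors. Theorem 1 gives a sharper condition. The result covers the A-, D- and E-criteria. No stability margin, condition number or signal-to-noise ratio enters the condition on $K$, and neither does $T$, even logarithmically. Independence of the horizon in this sense was previously studied in tabular reinforcement learning [11].

It follows that a constant multiple of $T$ samples matches the accuracy of any locally valid method that uses $T$ samples (Corollary 1). For stable systems, we approach the full optimum $\mathrm{OPT}(KT)$ after a burn-in nearly linear in the mixing time (Corollary 2). Theorem 2 gives the lower bounds.

Two observations drive the proof. A model error enters the dynamics through the same channel as the noise, so its effect is dominated by excitation that the noise supplies anyway. Also, doubling the horizon increases the attainable information by a factor that depends only on the dimensions. A model that suffices for planning on one horizon can therefore be refined to the next in a bounded number of rounds.

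### B. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\|v\|_G^2=v^\top Gv$. The letters $C,c$ denote positive universal constants. The Gramian of a trajectory $(z_t)$ is $\sum_t z_tz_t^\top$. For $\alpha\in(0,1)$ we often use

$$(1-\alpha)xx^\top-\alpha^{-1}yy^\top\preceq(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top.\tag{1}$$

## II. Preliminaries and problem statement

Consider the system

$$y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{j=1}^qB_ju_{t-j}+\Sigma_w^{1/2}w_t=\theta x_t+\Sigma_w^{1/2}w_t,\qquad t\ge0,$$

with $y_t\in\mathbb R^{n_y}$, $u_t\in\mathbb R^{n_u}$ and i.i.d. noise $w_t\sim\mathcal N(0,I)$. The orders $p,q\ge1$ and the matrix $\Sigma_w\succ0$ are known. The regressor $x_t$ stacks the last $p$ outputs and $q$ inputs, and $x_0=0$. Set

$$n=pn_y+qn_u,\qquad \nu=pn_y+q\le n.$$

As in [1], the regressor obeys

$$x_{t+1}=\mathcal Ax_t+\mathcal B_uu_t+\mathcal B_ww_t\tag{2}$$

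with known $\mathcal B_u,\mathcal B_w$. We use two structural facts. First, replacing $\theta$ by $\theta+\Sigma_w^{1/2}\Delta$ replaces $\mathcal A$ by $\mathcal A+\mathcal B_w\Delta$. Second, $\mathcal A$ is block triangular, with a companion block of size $pn_y$ and a nilpotent block of index $q$. It is thus annihilated by a monic polynomial of degree $\nu$ whose roots are eigenvalues of $\mathcal A$.

**Assumption 1.** $\rho(\mathcal A)\le1$.

Jordan blocks on the unit circle are allowed, and controllability from $u$ is not assumed.

Let $V_t=\sum_{s<t}x_sx_s^\top$, and let $\hat\theta_t$ be the minimum-norm least squares estimate from $(x_s,y_s)_{s<t}$. If $V_t\succ0$, then

$$\Delta_t:=\Sigma_w^{-1/2}(\hat\theta_t-\theta)=\Big(\sum_{s<t}w_sx_s^\top\Big)V_t^{-1}.$$

A *criterion* is a continuous, concave function $\Phi\ge0$ on the positive semidefinite matrices that is nondecreasing in the order $\preceq$ and homogeneous of degree one. Examples are $\lambda_{\min}(V)$, $\det(V)^{1/n}$, and $1/\operatorname{Tr}(HV^{-1})$ with $H\succ0$.

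A *policy* chooses $u_t$ from $y_0,\dots,y_t$ and an independent random seed. Stack its first $T$ inputs and noises into vectors $u,w$. If $\mathbb E\|u\|^2\le\gamma^2T$, the second moment of $(u,w)$ belongs to the compact convex set

$$\mathcal Q_T=\left\{Q=\begin{bmatrix}U&M\\M^\top&I\end{bmatrix}\succeq0:\ \operatorname{Tr}U\le\gamma^2T,\ M\text{ block lower triangular}\right\}.$$

Conversely, an oracle that knows $\theta$ can recover $w_t$ from $y_t$. It realizes any $Q\in\mathcal Q_T$ by the disturbance feedback $u=Mw+\xi$ with independent $\xi\sim\mathcal N(0,U-MM^\top)$; cf. [12].

For any $Q\succeq0$, let $G_T(Q)$ be the expected Gramian of $x_0,\dots,x_{T-1}$ when (2) is driven by a pair $(u,w)$ with second moment $Q$. This map is linear. Hence the best value of $\Phi(\mathbb EV_T)$ over all policies within the budget is given by the convex program

$$\mathrm{OPT}(T)=\max_{Q\in\mathcal Q_T}\Phi(G_T(Q)).$$

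By averaging second moments, $K\,\mathrm{OPT}(T)$ is the corresponding optimum for $K$ experiments of length $T$, each started from rest, with total expected energy $\gamma^2KT$. Our goal is to attain this value on one trajectory, without knowing $\theta$.

We will use the following objects:

- $\mathcal G_T=G_T(\mathcal Q_T)$ is the set of attainable Gramians, and $h_T(v)=\max_{G\in\mathcal G_T}v^\top Gv$.
- $G_T^u(U)=G_T(\operatorname{diag}(U,0))$ is the noise-free Gramian.
- $G_T^{\rm wh}=G_T(\operatorname{diag}(\gamma^2I/n_u,I))$ is the Gramian under white input.
- $W_T=T\sum_{i<T}\mathcal A^i\mathcal B_w\mathcal B_w^\top(\mathcal A^i)^\top$ measures the excitation due to noise.

A hat on a Gramian means that it is computed from an estimate of $\theta$.

The Gramian under zero input is at most $W_T$ on horizon $T$ and at least $W_T$ on horizon $2T$. Together with (1) and $U\preceq\gamma^2TI$, this gives, for $Q\in\mathcal Q_T$,

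$$\begin{aligned}G_T(Q)&\preceq2G_T^u(U)+2W_T,& G_T^u(U)&\preceq2G_T(Q)+2W_T,\\ G_T(Q)&\preceq2n_uT\,G_T^{\rm wh},& W_T&\preceq G_{2T}^{\rm wh}.\end{aligned}\tag{3}$$

For $T\ge2\nu$ we have $G_T^{\rm wh}\succ0$, because $x_{T-1}$ then has a density under white input.

Finally, we recall the Kiefer–Wolfowitz argument [13]. Let $S\succeq0$, and let $P$ maximize $\log\det(S+G)$, with finite value, over a convex set of positive semidefinite matrices $G$. First-order optimality gives $\operatorname{Tr}((S+P)^{-1}G)\le\operatorname{Tr}((S+P)^{-1}P)\le n$. Hence every $G$ in the set satisfies

$$G\preceq n(S+P).\tag{4}$$

## III. Active learning for marginally stable ARX systems

Algorithm 1 first explores with D-optimal designs on horizons that double. It then optimizes $\Phi$ once. An *episode* is a block of consecutive time steps, and the state is never reset. In each optimization, $V$ is the Gramian of all data so far, and hats refer to the current estimate.

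**Algorithm 1: Multiscale input design**

**Require:** $\gamma>0$, $T\ge2\nu$, $K$, $\eta\in(0,\frac12]$, $\Phi$.

1. Set $N=KT$, $\alpha=\eta/8$, $L=36\nu$, $k=\lfloor\alpha K/(24L)\rfloor$ and $J=\lfloor\log_2(T/(2\nu))\rfloor$.
2. For the *levels* $j=J,J-1,\dots,0$, set $T_j=\lceil T/2^j\rceil$ and $k_j=(j+1)k$.
   - (a) Run $Lk_j$ episodes of length $2T_j$ with i.i.d. inputs $u_t\sim\mathcal N(0,\gamma^2I/n_u)$.
   - (b) Repeat $L$ times: compute
   $$\hat U\in\arg\max\{\log\det(V+k_j\hat G^u_{T_j}(U)):U\succeq0,\ \operatorname{Tr}U\le\gamma^2T_j\},$$
   and run $k_j$ episodes of length $T_j$ with independent inputs $u\sim\mathcal N(0,\hat U)$.
3. Compute $\hat Q\in\arg\max_{Q\in\mathcal Q_T}\Phi(\frac12V+K\hat G_T(Q))$, with blocks $\hat U,\hat M$.
4. Until time $N$, run episodes of length $T$ with $u=\hat M\hat w+\xi$. Here $\xi\sim\mathcal N(0,\hat U-\hat M\hat M^\top)$ is drawn afresh in each episode, and $\hat w_t=\Sigma_w^{-1/2}(y_t-\hat\theta_{t+1}x_t)$.

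If an input would raise the total energy above $\gamma^2N$, it and all later inputs are set to zero. With this *cutoff*, the budget holds on every sample path. If $V$ is singular in Step 2(b), we take $\hat U=0$. Ties are broken by a fixed measurable rule.

Step 4 is causal because $\hat M$ is block lower triangular. The algorithm solves $O(\nu\log T)$ convex programs, each with $O(n^2T^2)$ variables. For $\Phi=\lambda_{\min}$, Step 3 is a semidefinite program.

**Remark 1.** We do not use the rank-one recovery in [1, Theorem 2], which can fail. Take $\theta=0$, $n_y=p=1$, $n_u=2$, a period equal to $q$, and past Gramian $\operatorname{diag}(1,0,\dots,0)$. Rank-one spectra give a matrix of rank at most $q+1<n$, so their objective value is zero. Spectra proportional to the identity give a positive value.

### A. Model error and growth of information

The first lemma compares predicted and true Gramians in every direction. It needs no stability of either system.

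**Lemma 1.** Let $Q\succeq0$ and $G=G_T(Q)$. Let $\hat G$ be the corresponding Gramian for $\hat\theta=\theta+\Sigma_w^{1/2}\Delta$. If $\|\Delta W_T\Delta^\top\|\le\frac14$ and $\|\Delta G\Delta^\top\|\le a$, then

$$\big|\|v\|_{\hat G}-\|v\|_G\big|\le2\sqrt a\,\|v\|_{W_T}\qquad\text{for all }v.$$

*Proof.* Drive both systems from rest by the same pair $(u,w)$ with second moment $Q$. Then

$$\hat x_t-x_t=\sum_{i<t}\mathcal A^i\mathcal B_w\Delta\hat x_{t-1-i}.$$

Put $\hat a=\|\Delta\hat G\Delta^\top\|$. The triangle inequality for the norm $(\mathbb E\sum_{t<T}|\cdot|^2)^{1/2}$, followed by Cauchy–Schwarz, gives

$$\big|\|v\|_{\hat G}-\|v\|_G\big|\le\sqrt{\hat a}\sum_{i<T}\|\mathcal B_w^\top(\mathcal A^i)^\top v\|\le\sqrt{\hat a}\,\|v\|_{W_T}.$$

Take $v=\Delta^\top z$ and maximize over unit vectors $z$. This yields $\sqrt{\hat a}\le\sqrt a+\frac12\sqrt{\hat a}$, so $\hat a\le4a$. ∎

The second lemma is the only use of Assumption 1. Its extrapolation step is an elementary form of Turán's inequalities for power sums [14].

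**Lemma 2.** Under Assumption 1, for all $t\ge T\ge2\nu$ and all $v$,

$$h_t(v)\le(2t/T)^{18\nu}h_T(v).$$

*Proof.* Set $s=t/T$, $b=\lfloor T/(2\nu)\rfloor$ and $m=\nu b\in[T/4,T/2]$. Fix $(u,w)$ with second moment in $\mathcal Q_t$, and split $[0,t)$ into at most $5s$ intervals of length at most $m$. The trajectory is the sum of the responses to the restrictions of $(u,w)$ to these intervals.

Shift one interval to start at zero, and let $f_i$ be the inner product of $v$ with its response at time $i$. Its input has expected energy at most $s\gamma^2T$. Separating input and noise therefore gives

$$\mathbb E\sum_{i<T}f_i^2\le2(s+1)h_T(v)\le4s\,h_T(v).$$

From time $m$ on, the response is free. For $0\le r<b$, the sequence $g_j=f_{m+r+bj}$ thus has the form $v^\top(\mathcal A^b)^jz_r$.

If $\prod_{i\le\nu}(z-\lambda_i)$ annihilates $\mathcal A$, then $\prod_{i\le\nu}(z-\mu_i)$ annihilates $\mathcal A^b$, where $\mu_i=\lambda_i^b$ and $|\mu_i|\le1$. Modulo the latter polynomial, Newton interpolation gives

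$$z^j\equiv\sum_{l<\nu}c_{jl}\prod_{i\le l}(z-\mu_i).$$

The divided difference $c_{jl}$ is a sum of $\binom jl$ monomials in $\mu_1,\dots,\mu_{l+1}$. The coefficients of the $l$-th product have absolute sum at most $2^l$. For $j\le t/b\le4\nu s$, it follows that

$$|g_j|\le\sum_{l<\nu}\binom jl2^l\max_{i<\nu}|g_i|\le(8es)^\nu\max_{i<\nu}|g_i|.$$

The samples on the right have time indices in $[m,2m)\subset[0,T)$, and they are disjoint for different $r$. Summing over $j$ and $r$ gives

$$\sum_{i<t}f_i^2\le5\nu s(8es)^{2\nu}\sum_{i<T}f_i^2.$$

Adding the responses of all intervals costs a factor of at most $(5s)^2$. The total factor is $500\nu s^4(8es)^{2\nu}\le(2s)^{18\nu}$. ∎

The third lemma is a variant of the lower-tail bounds in [7], [15].

**Lemma 3.** Fix $G\succeq0$, $R\succ0$, $\Lambda\ge1$ and $\alpha\in(0,1)$. Consider $m$ successive random trajectories in $\mathbb R^n$ with total Gramian $\bar V$. Suppose each is conditionally Gaussian given the past, with arbitrary mean and with covariances that sum over time to $G$. Then

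$$\mathbb P\big[\bar V\preceq\Lambda R,\ \ \bar V\not\succeq(1-\alpha)mG-\alpha R\big]\le(12\Lambda/\alpha)^ne^{-\alpha^2m/16}.$$

*Proof.* Choose coordinates in which $mG+R=I$. Fix a unit vector $v$, so that $g=v^\top Gv\le1/m$. For $s>0$, a Gaussian vector $z$ with any mean and with covariance $\Sigma$ of trace $g$ satisfies

$$\mathbb Ee^{-s\|z\|^2}\le\det(I+2s\Sigma)^{-1/2}\le(1+2sg)^{-1/2}\le e^{-sg+s^2g^2}.$$

Apply this conditionally to the projection of each trajectory on $v$. Markov's inequality with $s=\alpha m/4$ gives

$$\mathbb P[v^\top(\bar V-mG)v\le-\alpha/2]\le e^{-\alpha^2m/16}.$$

Take a union bound over an $\alpha/(4\Lambda)$-net of the sphere with at most $(12\Lambda/\alpha)^n$ points. If $\bar V\preceq\Lambda R$, then $\|\bar V-mG\|\le\Lambda$, so the bound on the net implies $\bar V-mG\succeq-\alpha I$. ∎

### B. Finite sample optimality

**Theorem 1.** Let Assumption 1 hold, let $\Phi$ be a criterion, and let $T\ge2\nu$ and $\eta,\delta\in(0,\frac12]$. Suppose that

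$$K\ge C\,\eta^{-3}n^2\nu^2\log\frac n{\eta\delta}\tag{5}$$

for a sufficiently large universal constant $C$. Algorithm 1 uses $N=KT$ samples and energy at most $\gamma^2N$. With probability at least $1-\delta$, it achieves

$$\Phi(V_N)\ge(1-\eta)\,K\,\mathrm{OPT}(T),\tag{6}$$

$$G\preceq\frac{Cn\nu}{\eta K}\,V_N\quad\text{for every }G\in\mathcal G_T,\tag{7}$$

$$\|\Delta_NV_N\Delta_N^\top\|\le Cn\nu\log(K/\delta).\tag{8}$$

*Proof.* We first construct an event of high probability. On it, we analyze the exploration, the residuals $\hat w_t$, and the final design in turn.

Put $d=n\nu\log(K/\delta)$. Condition (5) gives

$$Lk\ge\alpha K/48,\qquad nd\le c_0\,\alpha^2k,\tag{9}$$

where $c_0$ can be made arbitrarily small by increasing the constant in (5). The other constants in the proof do not depend on that choice.

*Part 1: The event.* Let $N_j=(j+1)KT_j$. Level $j$ ends at time

$$\sum_{i=j}^J3Lk_iT_i\le6LkT\sum_{i\ge j}(i+1)2^{-i}\le24Lk(j+1)2^{-j}T\le\alpha N_j.$$

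In particular, Step 2 ends at a time $t_*\le\alpha N$.

A *round* is a group of episodes from Step 2(a) or from one repetition of Step 2(b). We count the first $K_1=\lfloor(1-2\alpha)K\rfloor$ episodes of Step 4 as one more round of level $0$.

Each round has a design $Q$ that is known at its start. The *nominal input* of an episode is $\bar u=Mw+\xi$, with the true noise and without cutoff; in Step 2, $M=0$. The *nominal trajectory* starts at the actual state and is driven by $(\bar u,w)$. Conditionally on the past, it is Gaussian. Let $\bar V$ denote the total nominal Gramian of a round.

Let $P_j$ maximize the determinant over $\mathcal G_{T_j}$, and set

$$R_j=2^{-L}P_j,\qquad\delta_j=\frac{2^{-j}\delta}{10L},\qquad\Lambda_j=\frac{n^22^L\big(4(j+1)K\big)^{18\nu+1}}{\delta_j}.$$

These quantities are deterministic, and $n\log(12\Lambda_j/\alpha)\le C(j+1)d$. We require the following events.

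(E1) *For each round of level $j$, ending at time $t$, we have $V_t\preceq\Lambda_jR_j$ and $\bar V\preceq\Lambda_jR_j$. Also $V_N\preceq\Lambda_0R_0$.*

The actual trajectory up to these times is part of a trajectory generated by a policy with horizon $2N_j$ and expected energy at most $2\gamma^2N_j$. The same holds for each nominal episode: follow the algorithm until the episode starts, apply $\bar u$, and then apply zero. By Lemma 2 and (4), each of these expected Gramians is at most $n(4(j+1)K)^{18\nu}P_j$. A round has at most $(j+1)K$ episodes. Markov's inequality for $\operatorname{Tr}(R_j^{-1}\,\cdot\,)$ shows that each bound fails with probability at most $\delta_j$.

(E2) *Each round of level $j$, with $m$ episodes of length $T'$ and design $Q$, satisfies*

$$\bar V\succeq(1-\alpha)\,m\,G_{T'}(Q)-\alpha R_j.$$

Apply Lemma 3 conditionally on the start of the round. Since $m\ge(j+1)k$, (9) bounds the additional failure probability by $\delta_j$.

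(E3) *Whenever $R_j\preceq V_t\preceq\Lambda_jR_j$, we have $\|\Delta_tV_t\Delta_t^\top\|\le\beta_j:=C(j+1)d$.*

By [16, Theorem 1], for a fixed unit vector $z$ and a fixed $R\succ0$, with probability at least $1-\delta'$ and for all $t$,

$$\Big\|\sum_{s<t}x_sw_s^\top z\Big\|^2_{(V_t+R)^{-1}}\le\log\frac{\det(V_t+R)}{\det R}+2\log\frac1{\delta'}.$$

Use $R=R_j$, a $\frac12$-net of at most $5^{n_y}$ vectors $z$, and $V_t+R_j\preceq2V_t$. The failure probability is $\delta_j$ per level.

(E4) *The nominal inputs of all rounds have total energy at most $(1-\alpha/2)\gamma^2N$.*

For an episode of length $T'$, the variable $Z=\|\bar u\|^2/(\gamma^2T)$ is conditionally the squared norm of a centered Gaussian vector, with mean at most $\mu=T'/T\le2$. For $0<s\le1/8$, conditionally,

$$\mathbb Ee^{sZ}\le(1-2s\mu)^{-1/2}\le e^{(s+4s^2)\mu}.$$

The numbers $\mu$ sum to at most $(1-\alpha)K$. Taking $s=\alpha/16$ bounds the failure probability by $e^{-\alpha^2K/64}\le\delta_0$.

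Part 3 uses two more events, each with failure probability $\delta_0$. The total failure probability is at most $\sum_j(3L+11)\delta_j\le\delta$. We now work on the intersection of all these events.

*Part 2: Exploration.* By (E4), the cutoff is inactive in Step 2, so actual and nominal trajectories agree there. At level $j$, write $W=W_{T_j}$ and define

$$\lambda=\sup_{v\ne0}\frac{h_{T_j}(v)}{v^\top Vv}.$$

We prove by induction over the levels that each level of Step 2 ends with $\lambda\le\lambda_*:=60n/k$. Note that $\lambda_*\le1$ by (9).

We claim that after Step 2(a),

$$\lambda\le2^L\lambda_*,\qquad V\succeq R_j,\qquad W\preceq\frac4{Lk_j}V.\tag{10}$$

The first inequality implies the second, since $P_j\preceq\lambda V$. For $j<J$, the first already holds before Step 2(a), by induction, Lemma 2 and $T_j\le2T_{j+1}$. Then (E2) shows that the updated Gramian is at least $\frac12Lk_jG^{\rm wh}_{2T_j}$, and (3) gives the third.

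For $j=J$ we have $T_J\le4\nu$. By (3), $R_J$ and all elements of $\mathcal G_{T_J}$ are at most $8n_u\nu\,G^{\rm wh}_{2T_J}$. Hence (E2) gives $V\succeq\frac14Lk_JG^{\rm wh}_{2T_J}$, and (10) follows.

Since $V$ only increases, (10) persists throughout the level. Consider a round of Step 2(b). By (E1), (E3), (9) and (10), the current estimate satisfies

$$\|\Delta W\Delta^\top\|\le\tfrac14,\qquad\|\Delta G\Delta^\top\|\le a:=\beta_j\lambda\quad(G\in\mathcal G_{T_j}).\tag{11}$$

Drop the subscript $T_j$. Every feasible $U$ has $G^u(U)\preceq G(\operatorname{diag}(U,I))$, so Lemma 1 gives

$$G^u(U)\preceq2\hat G^u(U)+8aW,\qquad\hat G^u(U)\preceq2G^u(U)+8aW.$$

Moreover, (4) gives $\hat G^u(U)\preceq n(V/k_j+\hat G^u(\hat U))$. Combining these bounds with (3), every $G\in\mathcal G_{T_j}$ satisfies

$$G\preceq\frac{4n}{k_j}V+8n\,G^u(\hat U)+(48na+2)W.$$

Let $V^+$ and $\lambda^+$ be the values after the round. We have $V^+\succeq V\succeq k_jW$. Also $V^+\succeq\frac12k_jG^u(\hat U)$, by (E2) and $V\succeq R_j$. Therefore, using (9),

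$$\lambda^+\le\frac{22n}{k_j}+\frac{48n\beta_j}{k_j}\lambda\le\frac{22n}k+\frac\lambda4.$$

After $L$ rounds, $\lambda\le30n/k+4^{-L}2^L\lambda_*\le\lambda_*$. This completes the induction.

At level $0$, this bound and (9) prove (7). Since $R_0\preceq V_N\preceq\Lambda_0R_0$, (E3) proves (8).

*Part 3: Residuals.* We bound $D=\sum\|\hat w_t-w_t\|^2$, where all sums in this part run over $t_*\le t<N$. The argument follows the classical analysis of recursive least squares [17].

Set $\ell_t=x_t^\top V_t^{-1}x_t$ and $e_t=\Delta_tx_t$, both taken as zero if $V_t$ is singular. Put $\kappa_t=\ell_t/(1+\ell_t)$. These variables are known before $w_t$ is drawn. With $\psi_t=\operatorname{Tr}(\Delta_tV_t\Delta_t^\top)$, the Sherman–Morrison formula gives, for $V_t\succ0$,

$$\hat w_t=\frac{w_t-e_t}{1+\ell_t},\qquad\psi_{t+1}-\psi_t=\|w_t\|^2-\frac{\|w_t-e_t\|^2}{1+\ell_t}.$$

Let $X=\sum\kappa_t\|w_t\|^2$ and $Y=\sum(1-\kappa_t)\|e_t\|^2$. The first identity says $w_t-\hat w_t=\kappa_tw_t+(1-\kappa_t)e_t$, so $D\le X+Y$ by convexity. Summing the second gives

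$$Y\le\psi_{t_*}+X+2\sum(1-\kappa_t)w_t^\top e_t.$$

For $\kappa\in[0,1]$ and any vector $g$, we have $\mathbb Ee^{\kappa\|w_t\|^2/4}\le e^{n_y\kappa/2}$ and $\mathbb Ee^{w_t^\top g/2}=e^{\|g\|^2/8}$. Markov's inequality for the resulting supermartingales gives the two remaining events:

$$X\le2n_y\sum\kappa_t+4\log\frac1{\delta_0},\qquad2\sum(1-\kappa_t)w_t^\top e_t\le\frac Y2+4\log\frac1{\delta_0}.$$

Finally, $\psi_{t_*}\le n_y\beta_0$, and

$$\sum\kappa_t\le\sum\log(1+\ell_t)=\log\frac{\det V_N}{\det V_{t_*}}\le n\log\Lambda_0.$$

Together with (9) and $k\le\alpha K$, these bounds give

$$D\le Cnd\le Cc_0\alpha^3K.\tag{12}$$

*Part 4: The final design.* Write $V=V_{t_*}$, $W=W_T$ and $G=G_T(\hat Q)$. By (9) and (10),

$$\alpha K\,W\preceq192\,V.\tag{13}$$

At time $t_*$, (11) holds with $a=\beta_0\lambda_*\le Cc_0\alpha^2$. For small $c_0$, (13) gives $(4aK/\alpha)W\preceq V/8$. Lemma 1 and (1) now yield, for every $Q\in\mathcal Q_T$,

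$$\begin{aligned}KG_T(Q)&\succeq(1-\alpha)K\hat G_T(Q)-V/8,\\K\hat G_T(Q)&\succeq(1-\alpha)KG_T(Q)-V/8.\end{aligned}\tag{14}$$

In an episode of Step 4, the input before cutoff is $\bar u+\hat M\zeta$, where $\zeta=\hat w-w$. Since $\hat M\hat M^\top\preceq\hat U$,

$$(\hat M\zeta)(\hat M\zeta)^\top\preceq\|\zeta\|^2\hat U.$$

By (12), these perturbations have total energy at most $\gamma^2TD\le\alpha^2\gamma^2N/16$. By (E4) and $\sqrt{1-\alpha/2}+\alpha/4\le1$, the cutoff is inactive during the first $K_1$ episodes.

In each of these episodes, the actual trajectory is the nominal one plus the response from rest to $\hat M\zeta$. By (3), these responses have total Gramian at most $D\,G_T^u(\hat U)\preceq2D(G+W)$. Thus (1) and (E2) give

$$V_N\succeq V+(1-\alpha)^2K_1G-\alpha R_0-\frac{2D}\alpha(G+W).$$

We have $K_1\ge(1-3\alpha)K$ and $\alpha R_0\preceq V/8$. By (12) and (13), also $2D/\alpha\le\alpha K$ and $(2D/\alpha)W\preceq V/8$. Using the first line of (14), we get

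$$V_N\succeq\tfrac34V+(1-6\alpha)KG\succeq(1-7\alpha)\big(\tfrac12V+K\hat G_T(\hat Q)\big).$$

Let $Q^*$ attain $\mathrm{OPT}(T)$. The optimality of $\hat Q$ and the second line of (14) give

$$\Phi(V_N)\ge(1-7\alpha)\,\Phi\big(\tfrac12V+K\hat G_T(Q^*)\big)\ge(1-8\alpha)K\,\mathrm{OPT}(T).$$

This is (6). ∎

For $\Phi=\lambda_{\min}$, (6) and (8) give a counterpart of [1, Theorem 1] that needs neither asymptotic stability nor a system-dependent burn-in:

$$\|\hat\theta_N-\theta\|^2\le\frac{C\|\Sigma_w\|\,n\nu\log(K/\delta)}{K\,\mathrm{OPT}(T)}.$$

### C. Sample complexity and burn-in

Let $\|\cdot\|_*$ be a seminorm on parameter matrices. Following the notion of local stability in [18], call $\varepsilon>0$ *attainable at $\theta$ with $T$ samples* if some policy and estimator meet two requirements. They use $T$ samples and expected energy at most $\gamma^2T$ under $\theta$. They are also $\varepsilon$-accurate in $\|\cdot\|_*$, with probability at least $2/3$, under every $\theta'$ with $\|\theta'-\theta\|_*\le3\varepsilon$. Both may be tailored to $\theta$, $\varepsilon$ and the seminorm.

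**Corollary 1.** In Theorem 1, take $\eta=\frac12$ and $K\ge Cn_yn^2\nu^2\log(n/\delta)$. With probability at least $1-\delta$,

$$\|\hat\theta_{KT}-\theta\|_*\le\varepsilon$$

simultaneously for every seminorm and every $\varepsilon$ attainable at $\theta$ with $T$ samples.

*Proof.* By (7) and (8), for large enough $C$,

$$\operatorname{Tr}(\Delta_NG\Delta_N^\top)\le1/25\qquad\text{for all }G\in\mathcal G_T.\tag{15}$$

Fix an outcome satisfying (15), and suppose that $\|\hat\theta_N-\theta\|_*>\varepsilon$ for an attainable $\varepsilon$. Choose $s\in(0,3)$ such that $\theta'=\theta+s(\hat\theta_N-\theta)$ has distance $3\varepsilon$ from $\theta$.

Let $G\in\mathcal G_T$ be the expected Gramian of the attaining policy under $\theta$. The Kullback–Leibler divergence of its data under $\theta$ from its data under $\theta'$ is $\frac12s^2\operatorname{Tr}(\Delta_NG\Delta_N^\top)\le9/50$. By Pinsker's inequality, the total variation distance is at most $3/10$. But the $\varepsilon$-balls around $\theta$ and $\theta'$ are disjoint, so attainability forces a distance of at least $1/3$. ∎

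For stable systems, the benchmark in (6) approaches the optimum over the whole horizon. Let $\Gamma$ be the stationary covariance of $x_t$ under white input of power $\gamma^2$. Define the mixing time

$$\tau=\min\{t\ge1:\mathcal A^t\Gamma(\mathcal A^t)^\top\preceq\Gamma/2\}.$$

**Corollary 2.** In Theorem 1, suppose also that $\rho(\mathcal A)<1$ and $T\ge C\eta^{-1}\tau\log N$. Then (6) implies

$$\Phi(V_N)\ge(1-2\eta)\,\mathrm{OPT}(N).$$

*Proof.* Take an optimal oracle policy for horizon $N$, with Gramian $G$. Apply its disturbance feedback during $[T,N+T)$ and zero input at all other times. Then $\sum_{t=T}^{N+T-1}\mathbb Ex_tx_t^\top\succeq G$. As in (3), $\mathbb Ex_sx_s^\top\preceq2n_uN\Gamma$ for all $s$.

Let $\bar Q$ be the average second moment of $(u,w)$ over the windows $[s,s+T)$ with $0\le s<N+T$. Each input occurs in at most $T$ windows, so $\bar Q\in\mathcal Q_T$. The response from rest in window $s$, at lag $i$, is $x_{s+i}-\mathcal A^ix_s$.

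Put $i_0=\tau\lceil\log_2(2n_uN^4)\rceil$. Since $\mathcal A\Gamma\mathcal A^\top\preceq\Gamma$, the second moment of $\mathcal A^ix_s$ is at most $N^{-3}\Gamma$ for $i\ge i_0$. Sum over $i_0\le i<T$ and $T\le s+i<N+T$, using (1) with parameter $1/N$:

$$(N+T)\,G_T(\bar Q)\succeq(T-i_0)\big((1-1/N)G-\Gamma/N\big).$$

As $T>\tau$, we have $G_T^{\rm wh}\succeq\Gamma-\mathcal A^\tau\Gamma(\mathcal A^\tau)^\top\succeq\Gamma/2$. Hence

$$(K+1)G_T(\bar Q)+G_T^{\rm wh}\succeq(1-i_0/T)(1-1/N)\,G.$$

The left side lies in $(K+2)\mathcal G_T$. Applying $\Phi$ and the assumptions on $K$ and $T$ gives $K\,\mathrm{OPT}(T)\ge(1-\eta)\mathrm{OPT}(N)$. ∎

The algorithm does not need to know $\tau$.

## IV. Examples

*An undamped oscillator.* Consider

$$y_t=2\cos(\omega)y_{t-1}-y_{t-2}+bu_{t-1}+w_t,\qquad0<\omega<\pi,\quad b\ne0,$$

with all three coefficients unknown. Fix $K$ as in Corollary 1 and let $T$ grow. Applied to white input, (15) bounds the error in $b$ by $O(T^{-1/2})$. The noise-free response to $u_t=\gamma\cos(\omega t)$ is a sinusoid of linearly growing amplitude plus a bounded term. Both eigenvalues of the Gramian of $(y_{t-1},y_{t-2})$ are therefore of order $T^3$.

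Applying (15) to this input, and subtracting the contribution of the error in $b$, shows that the autoregressive coefficients have error $O(N^{-3/2})$ with probability $1-\delta$. There is no logarithmic factor, although $\omega$ is unknown. Under white input, $\mathbb EV_N$ has order only $N^2$, which corresponds to the rate $N^{-1}$.

The next two families show the limits of Theorem 1.

**Theorem 2.** Let $\Phi=\lambda_{\min}$, $T\ge6$, $K\ge1$ and $N=KT$.

(a) Consider $y_t=(1-1/T)y_{t-1}+b^\top u_{t-1}+w_t$ with scalar output and $\gamma^2=n_u^2T$. For every policy that does not depend on $b$ and always uses energy at most $\gamma^2N$, there is a $b\in\mathbb R^{n_u}$ with

$$\mathbb E\lambda_{\min}(V_N)\le\frac{C\sqrt K}{n_u}\,K\,\mathrm{OPT}(T).$$

(b) Consider $y_t=\varphi y_{t-1}+w_t$ in $\mathbb R^2$, with $p=q=n_u=1$, $B_1=0$, $\varphi=N^{2/(T-2)}$ and $\gamma^2=N^4$. Every policy satisfies

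$$\mathbb E\lambda_{\min}(V_N)\le\frac2N\,\mathrm{OPT}(T).$$

*Proof.* (a) We first bound $\mathrm{OPT}(T)$ from below. Write $v=(v_0,v')\in\mathbb R\times\mathbb R^{n_u}$. White input gives $v^\top Gv\ge(T-1)\gamma^2\|v'\|^2/n_u$.

Under the constant input $\gamma b/\|b\|$, the noise-free output increases by at least $\gamma\|b\|/e$ per step during the experiment, while the input part of the regressor stays constant. This gives $v^\top Gv\ge c\,v_0^2\gamma^2\|b\|^2T^3$. Averaging the two designs yields

$$\mathrm{OPT}(T)\ge c\min\{\gamma^2T/n_u,\ \gamma^2\|b\|^2T^3\}.$$

As in lower bounds for linear bandits [19], draw $b\sim\mathcal N(0,\sigma^2I)$, here with $\gamma^2\sigma^2=1/(T\sqrt K)$. Then $\mathbb E\,\mathrm{OPT}(T)\ge c\,n_uT^2/\sqrt K$.

Given the seed and $y_0,\dots,y_t$, the posterior of $b$ is Gaussian. Let $\mu_t$ be its mean. Its covariance is $S_t=(\sigma^{-2}I+\sum_{s<t}u_su_s^\top)^{-1}$. The means form a martingale, and

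$$\mathbb E\|\mu_t\|^2=\mathbb E\operatorname{Tr}(\sigma^2I-S_t)\le\sigma^4\gamma^2N.$$

Conditioning, the energy constraint and Doob's inequality give

$$\mathbb E\sum_{t<N}(b^\top u_t)^2\le\gamma^2N\Big(\sigma^2+\mathbb E\max_{t<N}\|\mu_t\|^2\Big)\le\sqrt K+4K\le5K.$$

The map from $(b^\top u_t)$ to $(y_t)$ has $\ell_2$-gain at most $T$, and the noise response has variance at most $T$. Hence

$$\mathbb E\lambda_{\min}(V_N)\le\mathbb E\sum_{t<N}y_t^2\le10KT^2+2NT=12KT^2.$$

The claimed inequality thus holds on average over $b$, and so for some $b$.

(b) White input gives a diagonal Gramian with entries at least $\min\{\varphi^{2(T-2)},\gamma^2\}=N^4$. Thus $\mathrm{OPT}(T)\ge N^4$. On any trajectory, choose a unit vector $v\perp y_{N-1}$. Solving the recursion backwards gives

$$v^\top y_t=-\sum_{s=t+1}^{N-1}\varphi^{t-s}v^\top w_s.$$

By Cauchy–Schwarz, $\lambda_{\min}(V_N)\le\sum_{t<N}(v^\top y_t)^2\le N^2\sum_{s<N}\|w_s\|^2$. The right side has expectation $2N^3$. ∎

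In part (a), $\nu=2$ and $n=n_u+1$. Any algorithm that achieves (6) with $\eta=\delta=\frac12$ therefore needs $K\ge cn^2$, which matches (5) up to a logarithm. The case $K=1$ shows that a dimension-free fraction of $\mathrm{OPT}(N)$ cannot be guaranteed uniformly over stable systems, however large $N$ is. Part (b) shows that, for fixed $K$, (6) can fail at spectral radius $1+O(\log(T)/T)$ even when the system is known.

## V. Conclusion

A convex, finite-horizon design lets one trajectory of an unknown ARX system match $K$ optimally designed oracle experiments, up to a factor $1-\eta$. This holds for all systems with poles in the closed unit disc, with $K$ independent of their parameters and of the horizon. For scalar first-order systems, the dependence of $K$ on the number of inputs is optimal up to a logarithm. We do not claim that the powers of $\nu$ and $1/\eta$ are optimal, and we have not optimized the constants for practical use. Amplitude constraints and measurement noise are not covered.
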